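# Short Proofs for MTL and TPTL Path Checking over Data Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Lohrey and Quaas proved that path checking over finite and over infinite periodic data words is P-complete for metric temporal logic (MTL) and PSPACE-complete for timed propositional temporal logic (TPTL). We give a short, elementary proof, with numbers in binary for the upper bounds and in unary for the lower bounds. Both upper bounds come from evaluating the formula directly, after locating the positions at which an until formula can be decided. For P-hardness, a circuit is encoded by the list of its wires. We also recover their results for a fixed number of registers.

## 1. Introduction

Linear temporal logic (LTL) describes the order of events, and its extensions MTL [8] and TPTL [1] also compare numbers attached to the events. In MTL, the formula $\mathrm F_{=1}\,q$ asks for a later position that satisfies $q$ and whose value exceeds the current one by 1. TPTL expresses this as $x.\mathrm F(x=1\wedge q)$, using a register $x$ to remember the current value. We interpret both logics over *data words*, whose values are natural numbers that may rise and fall. *Path checking* asks whether one given word satisfies a given formula. An infinite word is given by a prefix, a period, and an offset by which the values grow in each repetition.

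For LTL, path checking was studied by Markey and Schnoebelen [13] and placed in NC by Kuhtz and Finkbeiner [10]. Markey and Raskin [12] gave a polynomial time algorithm for MTL along a single timed path, and Bundala and Ouaknine [2] obtained an NC bound for finite timed words. Demri, Lazić and Sangnier [3] proved PSPACE-completeness for FreezeLTL, the equality fragment of TPTL, on runs of deterministic one-counter machines. The main result for data words is the following.

**Main Theorem** (Feng, Lohrey and Quaas [5]). *Over finite data words, and over infinite periodic data words, path checking is P-complete for MTL and for one-register TPTL, and PSPACE-complete for TPTL. This holds whether numbers are encoded in unary or in binary.*

We reprove it in Theorems 4.1, 4.6, 5.1 and 5.4. Each of the three long arguments of [5] becomes short.

- **Membership in PSPACE.** The proof in [5] introduces a second semantics, truncates register values, and builds an alternating machine. We use the ordinary semantics and show that an until formula only needs to look a fixed distance ahead.
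- **Membership in P.** The proof in [5] reduces to LTL on words with binary exponents, shrinks the exponents with the games of [4], and then applies [13] and [10]. We reuse the PSPACE algorithm with a smaller search set, justified by one short induction.
- **P-hardness.** The proof in [5] takes layered circuits of fan-in and fan-out two, splits the wiring between layers into cycles, and cuts these open with dummy gates. We take any NAND circuit, write two numbers for each wire, and use the formula $(\mathrm F_{=1}\mathrm X\neg)^m\,\mathrm{false}$.

Several ideas are inherited. From [5] we keep the observations that a constraint on a fixed register value eventually stabilizes, that a threshold is crossed at most once at each position of the period, and that closed formulas are periodic. Our Lemma 4.3 merges Lemmas 4.3 and 4.4 of [5]. Our Lemma 4.7 is a local form of the stuttering principle for LTL, cf. [4, 9]. Evaluating a game on an acyclic graph by nested modalities is folklore. The PSPACE-hardness reductions follow [3, 5] and are included for completeness; only the encoding in Theorem 5.5(ii) differs substantially.

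The only results used without proof are the completeness of the three problems in Section 3.

## 2. Temporal Logics over Data Words

**Data words.** A data word is a finite or infinite sequence $w=(P_0,d_0)(P_1,d_1)\dots$, where $P_i$ is a set of propositions and $d_i\in\mathbb N$. It is *(strictly) monotonic* if the sequence of values is (strictly) increasing. It is *pure* if all $P_i$ are empty, in which case we write only the values.

For a finite word $v$, let $\min(v)$ and $\max(v)$ be its extreme values, and let $v_{+k}$ result from adding $k$ to every value. Infinite input words always have the form
$$u(v)^\omega_{+k}=u\,v\,v_{+k}\,v_{+2k}\cdots$$
with $v$ nonempty and $k\in\mathbb N$. We call the factor $v_{+tk}$ *copy $t$* of the period. All intervals are intervals of integers.

**TPTL.** Formulas are generated by
$$\varphi::=\mathrm{true}\mid q\mid x\sim c\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathrm U\,\varphi\mid x.\varphi ,$$
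where $q$ is a proposition, $x$ is a register, $c\in\mathbb Z$ and ${\sim}\in\{<,\le,=,\ge,>\}$. We call $x\sim c$ a *constraint*. A valuation $\nu$ assigns integers to the registers. At position $i$ under $\nu$:

- $q$ holds if $q\in P_i$, and $x\sim c$ holds if $d_i-\nu(x)\sim c$;
- $x.\varphi$ holds if $\varphi$ holds at $i$ under $\nu[x\mapsto d_i]$;
- $\varphi_1\mathrm U\varphi_2$ holds if, under $\nu$, $\varphi_2$ holds at some $j>i$ and $\varphi_1$ holds throughout $(i,j)$.

We write $w\models\varphi$ if $\varphi$ holds at position 0 with all registers set to $d_0$. As usual, $\mathrm F\varphi=\mathrm{true}\,\mathrm U\varphi$ and $\mathrm X\varphi=\mathrm{false}\,\mathrm U\varphi$. The fragment $\mathrm{TPTL}^r$ has $r$ registers, and FreezeLTL has only constraints of the form $x=0$.

**MTL.** This logic has no registers. Its until operator $\mathrm U_I$ carries an interval $I$, and the witness $j$ must also satisfy $d_j-d_i\in I$. In *succinct* MTL (SMTL), $I$ may be a finite union of intervals. Replacing each $\varphi_1\mathrm U_I\varphi_2$ by
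$$x.\big(\varphi_1\,\mathrm U\,(x\in I\wedge\varphi_2)\big),\tag{2.1}$$
where $x\in I$ is a Boolean combination of constraints, translates both logics into $\mathrm{TPTL}^1$ in logarithmic space.

A subscript u or b indicates unary or binary constants. A suffix such as $(\mathrm F,\mathrm X)$ lists the permitted temporal operators, and the prefix Pure excludes propositions.

## 3. Background from Complexity Theory

Hardness refers to logspace reductions. We reduce from three problems.

**NAND circuit value.** A circuit has gates $1,\dots,m$ and a set $E$ of wires $(g,h)$ with $g<h$. Such a wire makes $h$ an *input* of $g$. A gate is true exactly if one of its inputs is false, so a gate without inputs is false. Deciding whether gate 1 is true is P-complete. This is the circuit value problem for topologically ordered circuits [7, 11], with each gate rewritten in terms of NAND.

**Quantified Boolean formulas.** Deciding $\forall z_1\exists z_2\cdots\forall z_{m-1}\exists z_m\,\beta$, for even $m$ and propositional $\beta$, is PSPACE-complete [6].

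**Quantified subset sum.** For even $m$ and $a_1,\dots,a_m,b\in\mathbb N$ in binary, deciding
$$\forall z_1\in\{0,a_1\}\,\exists z_2\in\{0,a_2\}\cdots\exists z_m\in\{0,a_m\}:\ z_1+\dots+z_m=b$$
is PSPACE-complete [14]. This problem is needed only for the two-register bounds, not for the Main Theorem.

## 4. Upper Complexity Bounds

Fix a data word $w$ and a TPTL formula $\psi$. We assume that all constraints have the form $x<c$, since the others are Boolean combinations of these. Let $|\varphi|$ be the number of nodes in the syntax tree of $\varphi$, and put $\ell=|\psi|$.

### 4.1. Polynomial Space for TPTL

**Theorem 4.1.** *For finite or infinite data words in binary encoding, $\mathrm{TPTL}_{\mathrm b}$ path checking belongs to PSPACE.*

**The algorithm.** Given $\varphi_1\mathrm U\varphi_2$ and $\nu$, call a position a *stop* if $\varphi_2\vee\neg\varphi_1$ holds there under $\nu$. Then $\varphi_1\mathrm U\varphi_2$ holds at $i$ exactly if there is a stop after $i$ and $\varphi_2$ holds at the first one.

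The procedure $\mathrm{Eval}(\varphi,i,\nu)$ follows the semantics literally for atoms, Boolean connectives and $x.\theta$. For $\varphi_1\mathrm U\varphi_2$, it goes through a finite *search set* of positions after $i$ in increasing order, evaluating $\varphi_1$ and $\varphi_2$ recursively. At the first stop it meets, it returns the value of $\varphi_2$. If it meets none, it returns false.

The procedure is correct as long as the search set contains the first stop after $i$ whenever there is one. For a finite word, we take all later positions. Now let $w=u(v)^\omega_{+k}$, $p=|v|$ and $n=|uv|$, so that
$$P_j=P_{j-p}\quad\text{and}\quad d_j=d_{j-p}+k\qquad\text{for all } j\ge n.\tag{4.1}$$
Call $j$ a *break* of $\varphi$ under $\nu$ if $j<n$, or if $\varphi$ has different truth values at $j$ and $j-p$ under $\nu$.

**Lemma 4.2.** *The first stop $s$ after $i$, if it exists, lies in $(i,i+p]$ or is a break of $\varphi_1$ or $\varphi_2$.*

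*Proof.* Otherwise $s-p$ is an earlier stop after $i$. ∎

It remains to locate the breaks.

**Lemma 4.3.** *Let $i\ge n$. Suppose that every constraint of $\psi$ has the same truth value at $(j,\nu)$ as at $(j-p,\nu')$, for all $j\ge i$. Then every subformula of $\psi$ has the same truth value at $(i,\nu)$ as at $(i-p,\nu')$.*

*Proof.* We use induction on the subformula, for all $i,\nu,\nu'$ at once. Atoms are covered by the hypothesis and (4.1), and Boolean connectives are immediate.

The hypothesis remains true when $i$ is increased. Hence the arguments of an until formula have the same sequence of truth values after $i$ under $\nu$ as after $i-p$ under $\nu'$. This settles the until case.

For $x.\theta$, the valuations $\nu[x\mapsto d_i]$ and $\nu'[x\mapsto d_{i-p}]$ again satisfy the hypothesis, because $d_j-d_i=d_{j-p}-d_{i-p}$ for $j\ge i$. ∎

*Proof of Theorem 4.1.* The recursion depth is at most $\ell$, which settles the finite case. For infinite $w$, let $C$ be the maximum of 0 and the constants in $\psi$. Put
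$$D=\max(uv)-\min(v),\qquad K=\lceil (C+D)/k\rceil,\qquad H=n+Kp,$$
with $K=0$ if $k=0$. We show that $(i,i+H]$ is a correct search set.

In a call $\mathrm{Eval}(\varphi,i,\nu)$, each register holds a value $d_t$ with $t\le i$. We claim that no constraint has a break under $\nu$ from position $i+H$ on. For $k=0$ this follows from (4.1). For $k>0$, every position $j\ge i+H-p=i+|u|+Kp$ lies in copy $\lfloor i/p\rfloor+K$ or later, so
$$d_j-d_t\ \ge\ \big(\min(v)+(\lfloor i/p\rfloor+K)k\big)-\big(\max(uv)+\lfloor i/p\rfloor k\big)\ =\ Kk-D\ \ge\ C.$$
All constraints are therefore false at these positions, which proves the claim.

By Lemma 4.3 with $\nu'=\nu$, no subformula has a break under $\nu$ from $i+H$ on. Since $H\ge p$, Lemma 4.2 puts the first stop in $(i,i+H]$.

With this search set, Eval visits only positions up to $\ell H$. These positions and their values have polynomially many bits, and the letter at a position is found by a division by $p$. Hence polynomial space suffices. ∎

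A *straight-line program* describes a finite data word by acyclic definitions $A=(P,d)$, $A=BB'$ and $A=B_{+d}$, with numbers in binary.

**Corollary 4.4.** *Theorem 4.1 remains true if $w$, or $u$ and $v$, are given by straight-line programs.*

*Proof.* Lengths, minima and maxima have polynomially many bits and can be computed bottom-up. The letter at a given position is found by descending through the definitions. The algorithm needs nothing else. ∎

### 4.2. Polynomial Time for a Fixed Number of Registers

We now store the result of each call of Eval, so that no call is executed twice. The running time is then governed by the number of different calls.

**Theorem 4.5.** *Let $r$ be fixed. Path checking belongs to P for*

*(i) $\mathrm{TPTL}^r_{\mathrm b}$ over finite data words in binary encoding;*

*(ii) $\mathrm{TPTL}^r_{\mathrm u}$ over words $u(v)^\omega_{+k}$ that are encoded in unary, or are encoded in binary and satisfy $\max(uv)\le\min(v)+k$.*

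The last condition holds for monotonic words and for the quasi-monotonic words of [5].

*Proof.* A call is determined by a subformula, a position, and the $r$ positions whose values are stored. In (i) there are at most $\ell|w|^{r+1}$ calls. In (ii) there are at most $\ell(\ell H+1)^{r+1}$. Here $H$ is polynomially bounded, since $K\le C+D$ in the first case and $K\le C+1$ in the second. ∎

With one register, no restriction on the numbers is needed.

**Theorem 4.6.** *For finite or infinite data words in binary encoding, path checking for $\mathrm{TPTL}^1_{\mathrm b}$, $\mathrm{MTL}_{\mathrm b}$ and $\mathrm{SMTL}_{\mathrm b}$ belongs to P.*

By (2.1) and Theorem 4.5(i), we may assume that $\psi\in\mathrm{TPTL}^1$ and that $w$ is infinite. A valuation is now a single number $a$. Let $S_a$ consist of $[0,n)$ and the breaks under $a$ of the constraints of $\psi$.

A position $j\ge n$ is a break of $x<c$ exactly if $d_{j-p}<a+c\le d_j$. By (4.1), each residue class modulo $p$ contains at most one such $j$. There is none if $k=0$, and otherwise a division by $k$ finds it. Thus $|S_a|\le n+\ell p$, and $S_a$ is computable in polynomial time. All other breaks lie close to this set.

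**Lemma 4.7.** *Let $\psi\in\mathrm{TPTL}^1$. If $j$ is a break under $a$ of a subformula $\varphi$ of $\psi$, then $[j,\,j+|\varphi|p]$ meets $S_a$.*

*Proof.* We use induction on $\varphi$ and may assume $j\ge n$. Then $\varphi$ is neither true nor a proposition. Nor is it of the form $x.\theta$, by Lemma 4.3 applied to $\theta$ at position $j$ with $\nu=d_j$ and $\nu'=d_{j-p}$. If $\varphi$ is a constraint, then $j\in S_a$. A break of a Boolean combination is a break of one of its arguments.

For $\varphi=\varphi_1\mathrm U\varphi_2$, it suffices to find a break of $\varphi_1$ or $\varphi_2$ in $(j,j+p]$. Suppose there is none, so that both formulas behave on $(j,j+p]$ as they do on $(j-p,j]$.

- If $(j-p,j]$ contains a stop, let $s$ be the first one. Then $s+p$ is the first stop after $j$, and $\varphi_2$ has the same value at $s$ and $s+p$.
- Otherwise, the stops after $j-p$ are exactly the stops after $j$.

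In both cases $\varphi$ has the same value at $j-p$ and $j$, a contradiction. ∎

*Proof of Theorem 4.6.* Let $T_a$ be the set of positions $j$ such that $[j,j+\ell p]$ meets $S_a$. We make two changes to $\mathrm{Eval}(\varphi,i,a)$.

- For an until formula, the search set is $(i,i+p]\cup\{j\in T_a: j>i\}$. This is correct by Lemmas 4.2 and 4.7.
- For $x.\theta$ with $i\ge n$, we first replace $i$ by the position in $[n-p,n)$ congruent to it modulo $p$. This is correct because, as just seen, $x.\theta$ has no break from $n$ on.

The register now always holds one of $d_0,\dots,d_{n-1}$. At the start, and whenever the register is set, the position lies in $[0,n)\subseteq T_a$. Every other recursive call moves to a position in $T_a$ or advances by at most $p$. As the recursion depth is at most $\ell$, each call with register value $a$ is at distance at most $\ell p$ from $S_a$. There are therefore at most
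$$\ell\cdot n\cdot(n+\ell p)(2\ell p+1)$$
different calls, and each takes polynomial time apart from its recursive calls. ∎

## 5. Lower Complexity Bounds

### 5.1. P-Hardness

**Theorem 5.1.** *$\mathrm{PureMTL}(\mathrm F,\mathrm X)_{\mathrm u}$ path checking is P-hard for pure data words in unary encoding, both in the finite and in the infinite case.*

*Proof.* Given a NAND circuit, list its wires in order of their first component, and put
$$w=1\cdot\prod_{(g,h)\in E}(2g,\ 2h-1).$$
Call a position with the odd value $2g-1$ a *pointer to $g$*. Such a pointer is position 0 or belongs to a wire $(f,g)$ with $f<g$. It therefore precedes every occurrence of the value $2g$. From the pointer, $\mathrm F_{=1}$ reaches exactly these occurrences, one for each wire $(g,h)$, and $\mathrm X$ then moves to a pointer to $h$. So $\Diamond=\mathrm F_{=1}\mathrm X$ has the following property:

$(*)$ From a pointer to $g$, the operator $\Diamond$ reaches one pointer to each input of $g$, and no other position.

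Let $\varphi_0=\mathrm{false}$ and $\varphi_{t+1}=\Diamond\neg\varphi_t$. We claim that for $g>m-t$, the formula $\varphi_t$ holds at a pointer to $g$ exactly if $g$ is true. For $t=0$ there is no such gate. If $g>m-t-1$, then all inputs $h$ of $g$ satisfy $h>m-t$. By $(*)$ and induction, $\varphi_{t+1}$ says at a pointer to $g$ that some input of $g$ is false, as required.

Position 0 points to gate 1, so $w\models\varphi_m$ exactly if gate 1 is true. All values are at most $2m$, and $w$ and $\varphi_m$ are computable in logarithmic space. The infinite word $w(0)^\omega_{+0}$ also satisfies $(*)$. ∎

By (2.1), the same lower bound holds for $\mathrm{TPTL}^1_{\mathrm u}$.

**Example 5.2.** Let $E=\{(1,2),(1,3),(2,3)\}$. Gate 3 is false, and gates 2 and 1 are true. The word is $1,\ 2,3,\ 2,5,\ 4,5$, and it satisfies $(\mathrm F_{=1}\mathrm X\neg)^3\,\mathrm{false}$.

For SMTL the word can be made monotonic. As in [5, Section 5.1], we let a difference of values identify a wire.

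**Theorem 5.3.** *Path checking for $\mathrm{PureSMTL}(\mathrm F)_{\mathrm u}$ and for $\mathrm{PureTPTL}^1(\mathrm F)_{\mathrm u}$ is P-hard for strictly monotonic pure data words in unary encoding, both in the finite and in the infinite case.*

*Proof.* Take $w=e_1,\dots,e_m$ with $e_g=mg^2+g$, and regard the position of $e_g$ as the pointer to $g$. For $g<h$, dividing $e_h-e_g$ by $m$ gives quotient $h^2-g^2$ and remainder $h-g$. These determine $g$ and $h$. Hence $\Diamond=\mathrm F_I$ with $I=\{e_h-e_g:(g,h)\in E\}$ satisfies $(*)$, and the previous induction applies.

For an infinite word, append $2e_m,3e_m,\dots$. No pointer reaches these values, since all elements of $I$ are below $e_m$. The claim for TPTL follows from (2.1). ∎

### 5.2. PSPACE-Hardness

For even $m$, the prefix $\forall z_1\exists z_2\cdots\exists z_m$ is equivalent to $\neg\exists z_1\neg\exists z_2\cdots\neg\exists z_m$. Each reduction therefore uses a formula
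$$\neg\Diamond_1\neg\Diamond_2\cdots\neg\Diamond_m\,\gamma,\tag{5.1}$$
where $\Diamond_i$ existentially chooses $z_i$ and $\gamma$ tests the outcome. Each $\Diamond_i$ mentions its argument once, and all constructions take logarithmic space.

**Theorem 5.4.** *$\mathrm{PureTPTL}(\mathrm F)_{\mathrm u}$ path checking is PSPACE-hard for strictly monotonic pure data words in unary encoding, both in the finite and in the infinite case.*

*Proof.* Given a quantified Boolean formula with matrix $\beta$, take the word $0,1,\dots,2m+1$ or the infinite word $0,1,2,\dots$. The register $x$ is never reset, so $x=c$ holds exactly at position $c$. Let
$$\Diamond_i\theta=\mathrm F\big((x=2i-1\vee x=2i)\wedge x_i.\theta\big).$$
In (5.1) this operator is evaluated at positions up to $2i-2$. It thus chooses freely between storing $2i-1$ (false) and $2i$ (true) in $x_i$.

Let $\gamma=\mathrm F(x=2m+1\wedge\beta')$, where $\beta'$ is $\beta$ with each $z_i$ replaced by the constraint $x_i=2m+1-2i$. At position $2m+1$, this constraint holds exactly if $x_i$ stores $2i$. Hence $\gamma$ evaluates $\beta$ under the chosen assignment. ∎

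This completes the proof of the Main Theorem. On infinite words, two registers suffice if either the formula or the word uses binary numbers.

**Theorem 5.5.** *Path checking is PSPACE-hard for*

*(i) $\mathrm{PureTPTL}^2(\mathrm F)_{\mathrm b}$ over the fixed word $0,1,2,\dots$;*

*(ii) $\mathrm{FreezeLTL}^2$ over infinite pure data words in binary encoding.*

*Proof.* Take an instance of quantified subset sum. Adding 2 to every choice gives an equivalent instance with $z_i\in A_i=\{2,a_i+2\}$ and target $B=b+2m$. In both reductions, the current data value is the sum of the choices made so far.

(i) In (5.1), use $\Diamond_i\theta=y.\mathrm F(y\in A_i\wedge\theta)$ and $\gamma=(x=B)$.

(ii) Write $a^{i+1}$ for $i+1$ repetitions of the value $a$, and let
$$w=(B,0)\,\Big(\prod_{i=1}^m\prod_{a\in A_i}(0,\ a^{i+1})\Big)^\omega_{+1}.$$
Copy $s$ of the period consists of the blocks $(s,\ (s+a)^{i+1})$. Since $a\ge2$, two adjacent values in the periodic part are equal only within one of the runs $(s+a)^{i+1}$. Define
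$$\rho_i=y.\Big(\bigwedge_{t=1}^{i}\mathrm X^t(y=0)\wedge\neg\mathrm X^{i+1}(y=0)\Big),\qquad
\Diamond_i\theta=y.\mathrm F\Big(y=0\wedge\mathrm X\big(\neg(y=0)\wedge\rho_i\wedge\theta\big)\Big).$$

Suppose the current position is not 0, has value $s$, and precedes copy $s$. Then $\Diamond_i$ looks for a later value $s$ followed by a maximal run of length $i+1$, and moves to the start of that run. The matches are exactly the blocks of copy $s$ with index $i$. So $\Diamond_i$ chooses any $a\in A_i$ and arrives at the value $s+a$ inside copy $s$, hence before copy $s+a$.

The supposition is thus preserved, and it holds at position 1 with $s=0$. The register $x$ keeps its initial value $B$. Formula (5.1) with $\gamma=(x=0)$, preceded by one $\mathrm X$, therefore expresses the instance. ∎

## 6. Summary and Open Problems

The table collects the resulting classification, which agrees with [5]. Every entry denotes completeness, and $r\ge2$ is fixed.

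| Logic | Finite words (either encoding) | Infinite words, unary | Infinite words, binary |
|---|---|---|---|
| MTL, SMTL, $\mathrm{TPTL}^1$ (u or b) | P | P | P |
| $\mathrm{TPTL}^r_{\mathrm u}$ | P | P | PSPACE |
| $\mathrm{TPTL}^r_{\mathrm b}$ | P | PSPACE | PSPACE |
| TPTL (u or b) | PSPACE | PSPACE | PSPACE |

We have not revisited two further parts of [5]: the auxiliary NC bounds for formulas that never set a register, and the translation of deterministic one-counter machines into data words. Our proof of the Main Theorem uses neither.

Theorem 5.3 needs only the modality $\mathrm F$, whereas Theorem 5.1 uses $\mathrm X$ to follow a wire. We do not know whether path checking for $\mathrm{PureMTL}(\mathrm F)$ is P-hard.

## References

[1] R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM* 41(1):181–204, 1994.

[2] D. Bundala and J. Ouaknine. On the complexity of temporal-logic path checking. In *ICALP*, 2014. arXiv:1312.7603.

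[3] S. Demri, R. Lazić and A. Sangnier. Model checking memoryful linear-time logics over one-counter automata. *Theoret. Comput. Sci.* 411:2298–2316, 2010. arXiv:0810.5517.

[4] K. Etessami and T. Wilke. An until hierarchy and other applications of an Ehrenfeucht–Fraïssé game for temporal logic. *Inform. and Comput.* 160:88–108, 2000.

[5] S. Feng, M. Lohrey and K. Quaas. Path checking for MTL and TPTL over data words. *Log. Methods Comput. Sci.* 13(3:19):1–34, 2017. arXiv:1412.3644.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] R. Greenlaw, H. J. Hoover and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[8] R. Koymans. Specifying real-time properties with metric temporal logic. *Real-Time Systems* 2(4):255–299, 1990.

[9] A. Kučera and J. Strejček. The stuttering principle revisited. *Acta Inform.* 41:415–434, 2005.

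[10] L. Kuhtz and B. Finkbeiner. LTL path checking is efficiently parallelizable. In *ICALP*, 2009.

[11] R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News* 7(1):18–20, 1975.

[12] N. Markey and J.-F. Raskin. Model checking restricted sets of timed paths. *Theoret. Comput. Sci.* 358:273–292, 2006.

[13] N. Markey and Ph. Schnoebelen. Model checking a path. In *CONCUR*, 2003.

[14] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoret. Comput. Sci.* 369:211–229, 2006.
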